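# A sharp density threshold for $L^p$-partial null controllability of time-fractional diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study from which measurable sets $\omega$ a Caputo diffusion equation of order $0<\alpha<1$ can be driven to zero at a given time. The equation is posed on $\mathbb R^d$, or on a bounded Lipschitz domain with Dirichlet conditions. Its coefficients are real, symmetric, bounded, measurable and uniformly elliptic. States lie in $L^q$, $1<q<\infty$, and controls lie in $L^p(I,L^q(\omega))$, $1/\alpha<p\le\infty$. Let $\kappa(\omega)$ be the infimum of the $\kappa\ge0$ for which $|\omega\cap B(x,r)|\ge cr^{d+\kappa}$ on all small balls in the domain. Partial null controllability holds if $\kappa(\omega)<2q'/(\alpha p)$ and fails if $\kappa(\omega)>2q'/(\alpha p)$. Hence, for finite $p$, an arbitrarily small proportion of the domain suffices. For $q=2\le p$ and $d\ge3$, the critical density bound characterizes the sets that work for every coefficient matrix. The positive results follow from a criterion valid for bounded $C_0$-semigroups on Banach spaces. Below the threshold, on bounded domains and for $\frac1{\alpha p}+\frac d{2q}<1$, we also control semilinear inclusions with bounded data and nonlocal conditions that depend on the state away from time zero. No growth condition is needed there.

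## 1. Introduction

Equations with a Caputo time derivative describe diffusion in media that trap particles for long periods. Differential inclusions allow the reaction terms of such models to be discontinuous or uncertain. The Caputo derivative involves the whole past of the state, and this has strong consequences for controllability.

Throughout, $I=[0,\nu]$, $0<\alpha<1$ and $1/\alpha<p\le\infty$. A prime on an exponent denotes its conjugate. Kumbhakar, Deeksha and Pandey [11] studied the problem

$$
{}^CD_t^\alpha y(t)\in \mathbb Ay(t)+F(t,y(t))+\mathbb Bu(t),\quad t\in I;\qquad y(0)\in y_0+g(y). \tag{1.1}
$$

Here $\mathbb A$ generates a bounded $C_0$-semigroup $T(t)$ on a Banach space $X$, the control space $U$ is a Banach space, $\mathbb B\in\mathcal L(U,X)$, and $F$, $g$ are multivalued maps. With $\xi_\alpha$ the Wright probability density on $(0,\infty)$, put

$$
\mathcal S_\alpha(t)=\int_0^\infty\xi_\alpha(\tau)T(t^\alpha\tau)\,d\tau,\qquad P(t)=\alpha t^{\alpha-1}\int_0^\infty\tau\xi_\alpha(\tau)T(t^\alpha\tau)\,d\tau .
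$$

Let $S_F(y)$ be the set of $f\in L^p(I,X)$ with $f(t)\in F(t,y(t))$ almost everywhere.

**Definition 1.1.** A function $y\in C(I,X)$ is a *mild solution* of (1.1) if, for some $w\in y_0+g(y)$ and $f\in S_F(y)$,

$$
y(t)=\mathcal S_\alpha(t)w+\int_0^tP(t-s)\big(f(s)+\mathbb Bu(s)\big)\,ds,\qquad t\in I .
$$

**Definition 1.2.** The problem is *partially null controllable* in $I$ if every $y_0\in X$ admits a control $u\in L^p(I,U)$ and a mild solution with $y(\nu)=0$.

Full null controllability also asks that the state stay at zero after the control is switched off. Lü and Zuazua [13] proved that this fails even for scalar equations, so the partial notion is the one to study.

The main theorem of [11] gives partial null controllability of (1.1) for sublinear $F$ and $g$. It assumes the same property for the linear system with an arbitrary $L^2$ source, which is called Hypothesis (U). That hypothesis is checked in [11] for an example with $\mathbb A$ bounded and $\mathbb B$ the identity. It is therefore natural to ask when the linear property holds for the basic model

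$$
{}^CD_t^\alpha y=\operatorname{div}(a\nabla y)+\mathbf 1_\omega u\ \text{ in }I\times\Omega,\qquad y=0\ \text{ on }\partial\Omega,\qquad y(0)=y_0\in L^q(\Omega). \tag{1.2}
$$

For the classical heat equation, any set of positive measure suffices on a smooth bounded domain [1]. On $\mathbb R^d$ the suitable sets are exactly the thick ones [7, 18].

For $\alpha<1$, Fujishiro and Yamamoto [9] proved approximate controllability from open sets. Pandolfi [15] found an obstruction to reaching zero with smooth compactly supported controls. The closest work is by Chorfi, Et-tahri and Maniar [4], who treat the Dirichlet Laplacian with $q=2$ and $p=\infty$. They prove that partial null controllability fails if $\Omega\setminus\overline\omega\ne\emptyset$ and holds if $\omega=\Omega$. These statements leave all other dense sets undecided.

The answer depends on how fast $\omega$ thins out at small scales. We say that $\omega$ satisfies $(D_\kappa)$ if there are $c,r_0>0$ such that

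$$
|\omega\cap B(x,r)|\ge c\,r^{d+\kappa}\qquad\text{whenever }B(x,r)\subset\Omega,\ r\le r_0 .
$$

With $\inf\emptyset=\infty$, we define

$$
\kappa(\omega)=\inf\{\kappa\ge0:\ \omega\text{ satisfies }(D_\kappa)\},\qquad \kappa_*=\frac{2q'}{\alpha p}.
$$

Let $\Omega$ be $\mathbb R^d$ or a bounded Lipschitz domain, let $1<q<\infty$, and let $a$ be real, symmetric, bounded, measurable and uniformly elliptic. Our contributions are the following.

1. System (1.2) is partially null controllable in every time if $\kappa(\omega)<\kappa_*$, and in no time if $\kappa(\omega)>\kappa_*$ (Theorem 4.4). For finite $p$, open sets occupying an arbitrarily small proportion of $\Omega$ can therefore be used.
2. For $q=2\le p$, the critical condition $(D_{\kappa_*})$ is sufficient. If also $d\ge3$, it is equivalent to controllability for every matrix $a$. For $q=2$ and $p=\infty$, controllability holds exactly when $\omega$ has full measure (Theorem 4.4).
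3. We find the exact order of regularity above which all states are reachable (Theorem 4.5). For $\alpha>1/2$, Hypothesis (U) never holds for (1.2) if $p>2$, requires full measure if $p=2$, and has its own density threshold if $p<2$ (Corollary 4.6).
4. In general Banach spaces, we give a time-independent sufficient condition on $(\mathbb A,\mathbb B)$ for partial null controllability (Theorem 3.2). It needs neither compactness nor analyticity of the semigroup, nor surjectivity of $\mathbb B$.
5. Suppose that $\Omega$ is bounded, $\kappa(\omega)<\kappa_*$ and $\frac1{\alpha p}+\frac d{2q}<1$. We control (1.1) for all bounded data, with no growth condition on $F$ or $g$ (Theorem 4.7). Here $F$ acts pointwise and $g$ depends on the state away from $t=0$.

One borderline case is not settled completely, namely a fixed matrix $a$ with $\kappa(\omega)=\kappa_*>0$. For $q=2\le p$, our necessary and sufficient conditions then differ by at most a power of $|\log r|$. For other $p,q$ we prove only the necessary condition in this case.

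The remaining sections are arranged as follows.

- Section 2 collects preliminary facts and the hypotheses.
- Section 3 proves the abstract reachability result.
- Section 4 proves the controllability theorems.
- Section 5 gives explicit examples.
- Section 6 is an appendix with two technical lemmas.

## 2. Preliminaries

The letters $c,C$ denote positive constants that may change from line to line. The identity operator is written $1$.

### 2.1. Basic facts on fractional calculus

Put $\zeta(\tau)=\alpha\tau\xi_\alpha(\tau)$. We recall from [14, Appendix F] that $\xi_\alpha(0)=1/\Gamma(1-\alpha)$ and $\int_0^\infty\zeta=1/\Gamma(\alpha)$. The Laplace transforms of $\xi_\alpha$ and $\zeta$ are the Mittag-Leffler functions $E_\alpha(-\lambda)$ and $E_{\alpha,\alpha}(-\lambda)$.

**Lemma 2.1.** *The function $\xi_\alpha$ is smooth on $[0,\infty)$, and it decays exponentially together with each derivative. For $t>0$,*

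$$
P(t)=t^{-1}\int_0^\infty\zeta(t^{-\alpha}\tau)T(\tau)\,d\tau,\qquad \mathbb AP(t)=-t^{-1-\alpha}\int_0^\infty\zeta'(t^{-\alpha}\tau)T(\tau)\,d\tau, \tag{2.1}
$$

$$
\|\mathbb A\mathcal S_\alpha(t)\|\le Ct^{-\alpha},\qquad\|\mathbb A^jP(t)\|\le Ct^{\alpha-1-j\alpha}\quad(j=0,1,2). \tag{2.2}
$$

*Moreover,*

$$
|E_{\alpha,\alpha}(-\lambda)|\le \frac C{(1+|\lambda|)^2}\quad(\operatorname{Re}\lambda\ge0),\qquad E_\alpha(-\mu)\ge\frac c{1+\mu}\quad(\mu\ge0). \tag{2.3}
$$

*Proof.* We use Hankel's formula [14],

$$
\xi_\alpha(\tau)=\frac1{2\pi i}\int e^{\lambda-\tau\lambda^\alpha}\lambda^{\alpha-1}d\lambda .
$$

Choose $\pi/2<\phi<\min\{\pi,\pi/(2\alpha)\}$. Take the path formed by the arc $|\lambda|=1$, $|\arg\lambda|\le\phi$, and the rays $\arg\lambda=\pm\phi$, $|\lambda|\ge1$. On this path $\operatorname{Re}\lambda^\alpha\ge\cos(\alpha\phi)>0$, which gives the first assertion.

If $k$ and $k'$ are continuous and decay exponentially, then

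$$
\mathbb A\int_0^\infty k(\tau)T(\tau)w\,d\tau=-k(0)w-\int_0^\infty k'(\tau)T(\tau)w\,d\tau. \tag{2.4}
$$

This is integration by parts for $w\in D(\mathbb A)$, and it extends to $X$ because $\mathbb A$ is closed. A change of variable, (2.4) and $\zeta(0)=0$ give (2.1) and (2.2).

The first bound in (2.3) is (2.2) for $\mathbb A=-\lambda$ on $\mathbb C$. The second follows from $\xi_\alpha\ge0$ and $\xi_\alpha(0)>0$. ∎

### 2.2. Partial null controllability

Since $\alpha p>1$, the operator

$$
\mathcal W:L^p(I,U)\to X,\qquad \mathcal Wu=\int_0^\nu P(t)\mathbb Bu(\nu-t)\,dt,
$$

is bounded. The linear system, which is (1.1) with $F=g=0$, is partially null controllable exactly when $\operatorname{Im}\mathcal S_\alpha(\nu)\subset\operatorname{Im}\mathcal W$.

**Lemma 2.2.** *Let $Y$ be a Fréchet space and let $R:Y\to X$ be linear and continuous, with $\operatorname{Im}R\subset\operatorname{Im}\mathcal W$. Then there is a continuous seminorm $N$ on $Y$ such that each $Rw$ equals $\mathcal Wu$ for some $u$ with $\|u\|\le N(w)$.*

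*Proof.* The induced linear map $Y\to L^p(I,U)/\operatorname{Ker}\mathcal W$ has a closed graph, so it is continuous. ∎

### 2.3. Interpolation spaces

For $\theta>0$, $1\le\rho\le\infty$ and an integer $n>\theta$, let $X_{\theta,\rho}=(X,D(\mathbb A^n))_{\theta/n,\rho}$. The following facts are standard; see [3, Chapter 3] and [17, Sections 1.13–1.15 and 1.18.10].

The space does not depend on $n$. For $0<\theta'<\theta$,

$$
X_{\theta,1}\subset X_{\theta,\rho}\subset X_{\theta,\infty}\subset X_{\theta',1},\qquad X_{\theta,1}\subset D((1-\mathbb A)^\theta)\subset X_{\theta,\infty}, \tag{2.5}
$$

$$
\|w\|_{X_{\theta,\rho}}\le C\|w\|^{1-\theta/n}\|w\|_{D(\mathbb A^n)}^{\theta/n}. \tag{2.6}
$$

The spaces increase with $\rho$. If $\mathbb A$ is self-adjoint on a Hilbert space, then $D(\mathbb A)=X_{1,2}$.

For $w\in D(\mathbb A^n)$ put

$$
|w|_s=\|w\|+s^n\|\mathbb A^nw\| .
$$

Let $s_j=s_0\delta^j$, with $s_0>0$ and $0<\delta<1$. By the discrete $J$-method, $w\in X_{\theta,\rho}$ if and only if there is a decomposition

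$$
w=\sum_{j\ge0}w_j\ \text{ in }X,\qquad w_j\in D(\mathbb A^n),\qquad\big(s_j^{-\theta}|w_j|_{s_j}\big)_j\in\ell^\rho. \tag{2.7}
$$

The infimum of these $\ell^\rho$ norms is an equivalent norm. We also write $D(\mathbb A^\infty)=\bigcap_nD(\mathbb A^n)$.

### 2.4. Hypotheses

Hypothesis (T) is always in force. The others are assumed only where stated.

**(T)** $\mathbb A$ generates a bounded $C_0$-semigroup on $X$, and $\mathbb B\in\mathcal L(U,X)$.

**(S$_\sigma$)** Here $\sigma\ge0$. There is an integer $m\ge1$ with the following property. For each $\varepsilon>0$ there are $C_\varepsilon,s_\varepsilon>0$ such that, for all $w\in X$ and $0<s\le s_\varepsilon$, some $v\in U$ satisfies

$$
\|v\|\le C_\varepsilon s^{-\sigma}\|w\|,\qquad\|(1-s\mathbb A)^{-m}(w-\mathbb Bv)\|\le\varepsilon\|w\| .
$$

**(E)** $\Omega$ is $\mathbb R^d$ or a bounded Lipschitz domain, $\omega\subset\Omega$ is measurable, and $1<q<\infty$. The matrix $a(x)$ is real, symmetric, bounded, measurable and uniformly elliptic. The operator $L=-\operatorname{div}(a\nabla)$ has form domain $H_0^1(\Omega)$. We take $X=L^q(\Omega)$, $T(t)=e^{-tL}$ and $U=L^q(\omega)$, and $\mathbb B$ is extension by zero.

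**(U)** For $\alpha>1/2$, one has $\operatorname{Im}\mathcal Z\subset\operatorname{Im}\mathcal W$, where

$$
\mathcal Z(y_0,f)=\mathcal S_\alpha(\nu)y_0+\int_0^\nu P(t)f(\nu-t)\,dt,\qquad y_0\in X,\ f\in L^2(I,X).
$$

**(F)** $F$ acts pointwise through nonempty intervals $[f_-(t,x,y),f_+(t,x,y)]$. The functions $f_\pm$ are Borel on $I\times\Omega\times\mathbb R$ and bounded when $y$ ranges over a bounded set. In the variable $y$, $f_-$ is lower semicontinuous and $f_+$ is upper semicontinuous.

**(g)** For some $t_0\in(0,\nu)$, $g(y)$ depends only on $y|_{[t_0,\nu]}$. On $\mathcal Y=\{y\in C([t_0,\nu],X):|y|\le1\}$, its values are nonempty, convex and contained in a fixed ball of $L^\infty(\Omega)$. If $y_j\to y$ in $\mathcal Y$, $w_j\in g(y_j)$ and $w_j\rightharpoonup w$ in $X$, then $w\in g(y)$.

### 2.5. Heat kernel and density conditions

Under (E), $T(t)$ is a contraction for every Lebesgue norm. Its kernel $K(t,x,z)$ is symmetric, and we extend it by zero outside $\Omega\times\Omega$. For some $\eta\in(0,1]$,

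$$
|K(\tau,x,z)|\le C|\tau|^{-d/2}e^{-c|x-z|^2/|\tau|}\qquad(|\arg\tau|\le3\pi/8), \tag{2.8}
$$

$$
|K(t,x,z)-K(t,x,z')|\le C\Big(\frac{|z-z'|}{\sqrt t}\Big)^\eta t^{-d/2}e^{-c|x-z|^2/t}\qquad(|z-z'|\le\sqrt t). \tag{2.9}
$$

The first estimate is the complex-time Gaussian bound [6, Chapter 3]. The second is the Nash estimate up to the boundary [2]. It holds for the zero extension because $K$ vanishes on $\partial\Omega$.

For $\kappa\in\mathbb R$, we say that $\omega$ satisfies $(D'_\kappa)$ if there are $c,r_0>0$ such that

$$
\int_\omega e^{-(|z-x|/r)^{2/3}}dz\ge c\,r^{d+\kappa}\qquad\text{whenever }B(x,r)\subset\Omega,\ r\le r_0 .
$$

Clearly $(D_\kappa)$ implies $(D'_\kappa)$. The converse holds up to a logarithm.

**Lemma 2.3.** *Suppose that $(D'_\kappa)$ holds. Then $\kappa\ge0$, and all small balls $B(x,R)\subset\Omega$ satisfy*

$$
|\omega\cap B(x,R)|\ge c\big(R\,|\log R|^{-3/2}\big)^{d+\kappa}.
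$$

*In particular $\kappa(\omega)\le\kappa$. If $\kappa=0$, then $|\Omega\setminus\omega|=0$.*

*Proof.* The integral in $(D'_\kappa)$ is at most $Cr^d$, so $\kappa\ge0$. For $r=R/N$ with $N\ge1$, splitting the integral at $|z-x|=R$ gives

$$
cr^{d+\kappa}\le|\omega\cap B(x,R)|+Cr^de^{-N^{2/3}/2}.
$$

Take $N=((2\kappa+2)|\log R|)^{3/2}$. The last term is then $Cr^dR^{\kappa+1}$, and it is absorbed for small $R$.

If $\kappa=0$, a large fixed $N$ suffices, and we obtain $(D_0)$. Then $\Omega\setminus\omega$ has no density point in $\Omega$, so it is a null set. ∎

## 3. Reachability result

In this section $X$ and $U$ are arbitrary Banach spaces. We first find a time profile whose effect on the final state is a smoothing approximation of the identity.

**Lemma 3.1.** *Let $n,m\ge1$ be integers. There are $h\in C_c^\infty(1/2,1)$ and $C_0>0$ such that the operators*

$$
H_s=s^{-1}\int_0^\infty h(s^{-1/\alpha}t)P(t)\,dt,\qquad s>0,
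$$

*map $X$ into $D(\mathbb A^n)$ and satisfy*

$$
|w-H_sw|_s\le C_0s^n\|\mathbb A^nw\|\qquad(w\in D(\mathbb A^n)), \tag{3.1}
$$

$$
|H_sw|_s\le C_0\|(1-s\mathbb A)^{-m}w\|\qquad(w\in X). \tag{3.2}
$$

*Proof.* Distinct powers of $t$ are linearly independent on $(1/2,1)$. So we can choose $h$ with

$$
\int h(t)t^{\alpha-1}dt=\Gamma(\alpha),\qquad\int h(t)t^{\alpha i-1}dt=0\quad(i\in\mathbb Z,\ -n-m<i\le n,\ i\ne1).
$$

By (2.1),

$$
H_s=\int_0^\infty k(\tau)T(s\tau)\,d\tau,\qquad k(\tau)=\int h(t)t^{-1}\zeta(t^{-\alpha}\tau)\,dt .
$$

The function $k$ and all its derivatives decay exponentially. Also,

$$
k^{(j)}(0)=\zeta^{(j)}(0)\int h(t)t^{-\alpha j-1}dt,\qquad\int_0^\infty\tau^jk\,d\tau=\int_0^\infty\tau^j\zeta\,d\tau\int h(t)t^{\alpha(j+1)-1}dt .
$$

Hence $\int k=1$, the moments of orders $1,\dots,n-1$ vanish, and $k^{(j)}(0)=0$ for $j<n+m$.

Taylor's formula for $T(s\tau)w$ gives $\|w-H_sw\|\le Cs^n\|\mathbb A^nw\|$. The operators $H_s$ are uniformly bounded and commute with $\mathbb A$, so (3.1) follows.

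Repeated use of (2.4) gives

$$
(s\mathbb A)^jH_s=(-1)^j\int_0^\infty k^{(j)}(\tau)T(s\tau)\,d\tau,\qquad j\le n+m .
$$

These operators are bounded uniformly in $s$. Writing $H_sw=(1-s\mathbb A)^mH_s(1-s\mathbb A)^{-m}w$ proves (3.2). ∎

**Theorem 3.2.** *Assume (T) and (S$_\sigma$), and put $\theta=1-\frac1{\alpha p}+\sigma$. For every $\nu>0$ there is $C$ such that each $w\in X_{\theta,p}$ equals $\mathcal Wu$ for some $u$ with*

$$
\|u\|_{L^p(I,U)}\le C\|w\|_{X_{\theta,p}} .
$$

*If $\sigma<1/(\alpha p)$, the linear system is partially null controllable in every time.*

*Proof.* Fix an integer $n>\theta$, and apply Lemma 3.1 with the integer $m$ of (S$_\sigma$). Choose $0<\delta\le1/2$ with $C_0\delta^{n-\theta}\le1/2$. Put

$$
\varepsilon=\delta^n,\qquad s_0=\min\{s_\varepsilon,\nu^\alpha\},\qquad s_j=s_0\delta^j .
$$

***Step-(i): One correction.*** Let $e\in D(\mathbb A^n)$, and let $v$ be given by (S$_\sigma$) for $e$ and $s=s_{j+1}$. Write

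$$
e-H_s\mathbb Bv=(e-H_se)+H_s(e-\mathbb Bv).
$$

By (3.1) and (3.2),

$$
|e-H_{s_{j+1}}\mathbb Bv|_{s_{j+1}}\le C_0\delta^ns_j^n\|\mathbb A^ne\|+C_0\delta^n\|e\|\le\tfrac12\delta^\theta|e|_{s_j}. \tag{3.3}
$$

***Step-(ii): Iteration.*** Decompose $w=\sum w_j$ as in (2.7). We may arrange that $b_j=s_j^{-\theta}|w_j|_{s_j}$ satisfies $\|(b_j)\|_{\ell^p}\le C\|w\|_{X_{\theta,p}}$.

Set $e_0=w_0$. Given $e_j$, choose $v_j$ as in Step-(i) and set

$$
e_{j+1}=e_j-H_{s_{j+1}}\mathbb Bv_j+w_{j+1}.
$$

By (3.3), the numbers $a_j=s_j^{-\theta}|e_j|_{s_j}$ satisfy $a_0=b_0$ and $a_{j+1}\le a_j/2+b_{j+1}$. Young's inequality gives $\|(a_j)\|_{\ell^p}\le2\|(b_j)\|_{\ell^p}$.

***Step-(iii): The control.*** Define

$$
u_j(\nu-t)=s_{j+1}^{-1}\,h\big(s_{j+1}^{-1/\alpha}t\big)\,v_j .
$$

These functions have disjoint supports in $I$, and

$$
\|u_j\|_{L^p(I,U)}\le Cs_{j+1}^{-1+1/(\alpha p)-\sigma}\|e_j\|\le Ca_j .
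$$

Thus $u=\sum u_j$ has the required norm. Since $\mathcal Wu_j=H_{s_{j+1}}\mathbb Bv_j$, we have

$$
e_N=\sum_{j\le N}w_j-\sum_{j<N}\mathcal Wu_j .
$$

As $N\to\infty$, we have $\|e_N\|\le s_N^\theta a_N\to0$. The last sum tends to $\mathcal Wu$ by dominated convergence. Hence $\mathcal Wu=w$.

Finally, if $\sigma<1/(\alpha p)$, then $\theta<1$. By (2.2) and (2.5), $\operatorname{Im}\mathcal S_\alpha(\nu)\subset D(\mathbb A)\subset X_{\theta,p}$. ∎

## 4. Partial null controllability

Hypothesis (E) is assumed throughout this section. We write $\langle\cdot,\cdot\rangle$ for the integral pairing on $\Omega$.

### 4.1. Construction of the control

Suppose that $(D_\kappa)$ holds with $\kappa\ge0$. Partition $\mathbb R^d$ into half-open cubes $Q$ of side $r$. For small $r$, each cube contained in $\Omega$ satisfies $|\omega\cap Q|\ge cr^\kappa|Q|$. Define

$$
\Pi_rf=\sum_{Q\subset\Omega}\frac{\mathbf 1_{\omega\cap Q}}{|\omega\cap Q|}\int_Qf .
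$$

This operator moves the mass of $f$ in each interior cube onto the control set.

**Lemma 4.1.** *For all small $r$, all $t>0$ and $\rho\in\{q,\infty\}$,*

$$
\|\Pi_rf\|_\rho\le Cr^{-\kappa/\rho'}\|f\|_\rho, \tag{4.1}
$$

$$
\|T(t)(f-\Pi_rf)\|_\rho\le C\Big[\Big(\frac r{\sqrt t}\Big)^\eta+\Big(\frac r{\sqrt t}\Big)^d\Big]\|f\|_\rho . \tag{4.2}
$$

*Proof.* On an interior cube, Hölder's inequality gives

$$
\|\Pi_rf\|_{L^\rho(Q)}\le\Big(\frac{|Q|}{|\omega\cap Q|}\Big)^{1/\rho'}\|f\|_{L^\rho(Q)} .
$$

This proves (4.1).

Let $R(x,z)$ be the kernel of $T(t)(1-\Pi_r)$, and let $z\in Q$. If $Q\subset\Omega$, then $R(x,z)$ is $K(t,x,z)$ minus the mean of $K(t,x,\cdot)$ over $\omega\cap Q$. Otherwise $R(x,z)=K(t,x,z)$, and $K(t,x,\cdot)$ vanishes at some point of $Q$. In both cases,

$$
|R(x,z)|\le\sup_{|z'-z|\le\sqrt d\,r}|K(t,x,z)-K(t,x,z')| .
$$

If $dr^2\le t$, then (2.9) bounds this by $C(r/\sqrt t)^\eta t^{-d/2}e^{-c|x-z|^2/t}$. If $dr^2>t$, then (2.8) bounds it by $Ct^{-d/2}e^{-c|x-z|^2/r^2}$. Young's inequality gives (4.2). ∎

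**Proposition 4.2.** *Condition $(D_\kappa)$ implies (S$_\sigma$) with $\sigma=\kappa/(2q')$. Consequently,*

$$
X_{\theta,p}\subset\operatorname{Im}\mathcal W\qquad\text{for }\ \theta=1-\frac1{\alpha p}+\frac\kappa{2q'},
$$

*with the control bound of Theorem 3.2.*

*Proof.* Take an integer $m>d/2$, and recall that

$$
(1-s\mathbb A)^{-m}=\frac1{(m-1)!}\int_0^\infty\tau^{m-1}e^{-\tau}T(s\tau)\,d\tau .
$$

Let $0<\gamma\le1$, $r=\gamma\sqrt s$ and $v=\Pi_rw$. For small $s$, (4.2) gives

$$
\|(1-s\mathbb A)^{-m}(w-\mathbb Bv)\|\le C\gamma^\eta\|w\|,
$$

with $C$ independent of $\gamma$ and $s$. Choose $\gamma$ so that $C\gamma^\eta\le\varepsilon$. Then (4.1) gives $\|v\|\le C_\varepsilon s^{-\kappa/(2q')}\|w\|$. ∎

### 4.2. Idea and novelty of the proof

Consider a unit initial state that oscillates on the length scale $r$. By time $\nu$, the free evolution reduces it only by a factor of order $r^2$. With $\omega=\Omega$, the remainder can be removed during the last $r^{2/\alpha}$ units of time, at an $L^p$ cost of order $r^{2/(\alpha p)}$. Moving the control onto a proportion $r^\kappa$ of each cube multiplies the cost by $r^{-\kappa/q'}$. These two powers balance at $\kappa=\kappa_*$.

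Moving the control also creates large errors at finer scales, and $P(t)$ damps them only algebraically. The moment conditions of Lemma 3.1 remove this algebraic tail to any prescribed order. The contraction factor in (3.3) is then independent of the size of the control, so no power of $r$ is lost.

Several ingredients come from earlier work. Control intervals accumulating at the final time go back to Lebeau and Robbiano [12]. Discretizing a reproducing formula and iterating on the error is the method of atomic decompositions [5]. Hypothesis (S$_\sigma$) is a stationary relative of the approximate controllability conditions with cost in [16]. Subordination and off-diagonal bounds were used for the negative result of [4].

For necessity, we use test functions localized in both space and frequency. They measure how much of $\omega$ lies near a given ball.

**Lemma 4.3.** *There is $c_0\in(0,1]$ with the following property. For each ball $B(x_0,r)\subset\Omega$ with $r\le1$, there is $\varphi\in D(\mathbb A^\infty)\cap L^{q'}(\Omega)$ such that*

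$$
\|\varphi\|_{D(\mathbb A^n)}\le C_nr^{d/q-2n}\qquad(n\ge0), \tag{4.3}
$$

$$
\langle\varphi,\varphi\rangle\ge cr^d,\qquad\langle\mathcal S_\alpha(\nu)\varphi,\varphi\rangle\ge cr^{d+2}, \tag{4.4}
$$

$$
|\langle\mathcal Wu,\varphi\rangle|\le Cr^{2-\frac2{\alpha p}}V^{1/q'}\|u\|_{L^p(I,U)},\qquad V=\int_\omega e^{-c_0(|x-x_0|/r)^{2/3}}dx . \tag{4.5}
$$

*The constants do not depend on the ball.*

*Proof.* Fix a nonzero $\chi\in C_c^\infty(B(0,1))$ with $0\le\chi\le1$. Put

$$
\chi_r=\chi\Big(\frac{\cdot-x_0}r\Big),\qquad\psi(\lambda)=e^{-\lambda-1/\lambda},\qquad\varphi=\psi(r^2L)\chi_r .
$$

Lemma 6.1 of the Appendix gives

$$
|L^n\varphi(x)|\le C_nr^{-2n}e^{-c_0(|x-x_0|/r)^{2/3}} .
$$

The semigroups on $L^2$ and $L^q$ are consistent. Hence $\varphi\in D(\mathbb A^n)$ with $\mathbb A^n\varphi=(-L)^n\varphi$, and (4.3) follows.

Let $\mathfrak m$ be the spectral probability measure of $L$ associated with $\chi_r/\|\chi_r\|_2$. The boundedness of $a$ and (2.8) give

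$$
\int\mu\,d\mathfrak m(\mu)\le Cr^{-2},\qquad\int e^{-t\mu}d\mathfrak m(\mu)\le C(r^2/t)^{d/2}.
$$

Apply Chebyshev's inequality to both, taking $t=\Lambda r^2$ in the second. For a large fixed $\Lambda$ we obtain

$$
\mathfrak m\big([\Lambda^{-1}r^{-2},\Lambda r^{-2}]\big)\ge\tfrac12 .
$$

On this interval $\psi(r^2\mu)\ge c$, and $E_\alpha(-\nu^\alpha\mu)\ge cr^2$ by (2.3). Both functions are nonnegative elsewhere, so the spectral theorem gives (4.4).

By (2.3), the function $b(\lambda)=t^{\alpha-1}E_{\alpha,\alpha}(-t^\alpha\lambda)$ satisfies, for $\operatorname{Re}\lambda>0$,

$$
|b(\lambda)|\le CN(t)\big(|r^2\lambda|+|r^2\lambda|^{-1}\big)^2,\qquad N(t)=\frac{t^{\alpha-1}}{(1+t^\alpha r^{-2})^2}.
$$

Lemma 6.1 therefore gives $|P(t)\varphi(x)|\le CN(t)e^{-c_0(|x-x_0|/r)^{2/3}}$. Since $\alpha p>1$, scaling gives $\|N\|_{L^{p'}(0,\infty)}=Cr^{2-2/(\alpha p)}$. By symmetry of the kernel,

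$$
\langle\mathcal Wu,\varphi\rangle=\int_0^\nu\!\int_\omega u(\nu-t)\,P(t)\varphi\,dx\,dt .
$$

Hölder's inequality now proves (4.5). ∎

### 4.3. Main result

**Theorem 4.4.** *Assume (E). Let $\nu>0$ and $\kappa_*=2q'/(\alpha p)$.*

*(a) If $\kappa(\omega)<\kappa_*$, then (1.2) is partially null controllable in $I$.*

*(b) If (1.2) is partially null controllable in $I$, then $(D'_{\kappa_*})$ holds. In particular $\kappa(\omega)\le\kappa_*$.*

*(c) If $q=2\le p$, then $(D_{\kappa_*})$ implies partial null controllability. For $q=2$ and $p=\infty$, the system is partially null controllable if and only if $|\Omega\setminus\omega|=0$.*

*(d) Let $q=2\le p$ and $d\ge3$. Then $(D_{\kappa_*})$ holds if and only if (1.2) is partially null controllable in $I$ for every matrix $a$ allowed in (E).*

*(e) Every $y_0\in D(\mathbb A^\infty)$ can be driven to zero at time $\nu$ if and only if $\kappa(\omega)<\infty$.*

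*Proof.*

***Step-(i): Sufficiency.*** By (2.2), $\operatorname{Im}\mathcal S_\alpha(\nu)\subset D(\mathbb A)$. For (a), choose $\kappa(\omega)<\kappa<\kappa_*$. Proposition 4.2 applies with $\theta<1$, and $D(\mathbb A)\subset X_{\theta,p}$.

If $q=2\le p$ and $(D_{\kappa_*})$ holds, the proposition applies with $\theta=1$, and $D(\mathbb A)=X_{1,2}\subset X_{1,p}$. A set of full measure satisfies $(D_0)$. This proves the positive assertions in (c) and (d).

If $\kappa(\omega)<\infty$, the proposition applies with some finite $\theta$. The operator $\mathcal S_\alpha(\nu)$ preserves $D(\mathbb A^\infty)\subset X_{\theta,p}$. This proves the positive assertion in (e).

***Step-(ii): Necessity for a fixed matrix.*** Suppose that (1.2) is partially null controllable, and let $\varphi$ be as in Lemma 4.3. By Lemma 2.2 and (4.3), $\mathcal S_\alpha(\nu)\varphi=\mathcal Wu$ for some $u$ with $\|u\|\le Cr^{d/q}$. Then (4.4) and (4.5) give

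$$
r^{d+2}\le Cr^{2-\frac2{\alpha p}+\frac dq}V^{1/q'},\qquad\text{that is,}\qquad V\ge cr^{d+\kappa_*}. \tag{4.6}
$$

Apply this to the concentric ball of radius $c_0^{3/2}r$. The constant $c_0$ then disappears from the exponent in $V$, and we obtain $(D'_{\kappa_*})$. Lemma 2.3 completes (b). It also completes (c), because $\kappa_*=0$ when $p=\infty$.

Now suppose only that all data in $D(\mathbb A^\infty)$ can be driven to zero. Lemma 2.2 gives $\|u\|\le Cr^{d/q-2n}$ for some fixed $n$. The same calculation yields $(D'_{\kappa_*+2q'n})$, so $\kappa(\omega)<\infty$. This completes (e).

***Step-(iii): Necessity in (d).*** We use the following theorem of Filonov [8]. For $d\ge3$ there are a real, symmetric, bounded, uniformly elliptic matrix $a_0$, a number $\mu_0>0$ and a nonzero compactly supported $\Theta\in H^1(\mathbb R^d)$ such that

$$
-\operatorname{div}(a_0\nabla\Theta)=\mu_0\Theta .
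$$

We may take $\Theta$ real and, after a dilation, supported in $B(0,1)$. It is bounded by (2.8).

Suppose that $(D_{\kappa_*})$ fails. Then there are balls $B_j=B(x_j,r_j)\subset\Omega$ with

$$
r_j\to0,\qquad|\omega\cap B_j|=o(r_j^{d+\kappa_*}). \tag{4.7}
$$

We may assume that they are pairwise disjoint. If the centres are unbounded, it suffices to pass to a subsequence. Otherwise we may assume that $x_j\to x_\infty$. Replace each $B_j$ by a sub-ball of radius $r_j/4$ whose closure avoids $x_\infty$. These balls shrink to $x_\infty$, so a subsequence is disjoint, and (4.7) is preserved.

Let $a(x)=a_0((x-x_j)/r_j)$ on $B_j$, and let $a$ be the identity matrix elsewhere. This matrix is allowed in (E). The function $\varphi_j=\Theta((\cdot-x_j)/r_j)$ is supported in $B_j$ and satisfies $L\varphi_j=\mu_0r_j^{-2}\varphi_j$.

We have $\|\varphi_j\|_2=Cr_j^{d/2}$. By (2.3), $\varphi_j$ satisfies (4.4), and it satisfies (4.5) with $V$ replaced by $|\omega\cap B_j|$. If the system were partially null controllable for this matrix, the calculation (4.6) would give $|\omega\cap B_j|\ge cr_j^{d+\kappa_*}$. This contradicts (4.7). ∎

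The same estimates identify the regularity that guarantees reachability.

**Theorem 4.5.** *Assume (E). If $\theta>0$ and $X_{\theta,1}\subset\operatorname{Im}\mathcal W$, then $(D'_\kappa)$ holds with $\kappa=2q'\big(\theta-1+\frac1{\alpha p}\big)$. Moreover,*

$$
\inf\big\{\theta>0:\ D((1-\mathbb A)^\theta)\subset\operatorname{Im}\mathcal W\big\}=1-\frac1{\alpha p}+\frac{\kappa(\omega)}{2q'} .
$$

*Proof.* By (2.6), (4.3) and Lemma 2.2, $\varphi=\mathcal Wu$ for some $u$ with $\|u\|\le Cr^{d/q-2\theta}$. Then (4.4) and (4.5) give

$$
r^d\le Cr^{2-\frac2{\alpha p}+\frac dq-2\theta}V^{1/q'} .
$$

This yields $(D'_\kappa)$ as in Step-(ii) above. Together with (2.5) and Lemma 2.3, it proves the inequality "$\ge$" in the formula. The inequality "$\le$" follows from Proposition 4.2 and (2.5). ∎

**Corollary 4.6.** *Assume (E) and $\alpha>1/2$, and put $\kappa_U=\frac{2q'}\alpha\big(\frac1p-\frac12\big)$.*

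*(a) If $p>2$, then (U) fails for every $\omega$, including $\omega=\Omega$.*

*(b) If $p=2$, then (U) holds if and only if $|\Omega\setminus\omega|=0$.*

*(c) If $1/\alpha<p<2$, then (U) holds for $\kappa(\omega)<\kappa_U$ and fails for $\kappa(\omega)>\kappa_U$.*

*Proof.* Let $\vartheta=1-\frac1{2\alpha}$. We first show that $\operatorname{Im}\mathcal Z=X_{\vartheta,2}$. The inclusion "$\supset$" is Theorem 3.2 with $\mathbb B=1$, $\sigma=0$ and $p=2$.

For the converse, put $t_j=2^{-j}\nu$ and $w_j=\int_{t_{j+1}}^{t_j}P(t)f(\nu-t)\,dt$. By (2.2),

$$
\|w_j\|+t_j^\alpha\|\mathbb Aw_j\|\le Ct_j^{\alpha\vartheta}\|f(\nu-\cdot)\|_{L^2((t_{j+1},t_j),X)} .
$$

So $\sum w_j\in X_{\vartheta,2}$, by (2.7) with $n=1$ and $s_j=t_j^\alpha$. Also $\mathcal S_\alpha(\nu)y_0\in D(\mathbb A)\subset X_{\vartheta,2}$.

By Theorem 4.5, (U) therefore implies $(D'_{\kappa_U})$, and Lemma 2.3 gives all the negative assertions. The positive ones follow from Proposition 4.2 and (2.5). In (b) we use $\kappa=0$, so that $\theta=\vartheta$. In (c) we use $\kappa(\omega)<\kappa<\kappa_U$, so that $\theta<\vartheta$. ∎

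### 4.4. The inclusion with nonlocal condition

We return to (1.1), without assuming (U). As in [11], the selection of $F$ is an unknown of the fixed point problem. We also treat the initial value and a part of the control as unknowns, which keeps all values convex.

**Theorem 4.7.** *Assume (E), (F) and (g), with $\Omega$ bounded, $p<\infty$ and*

$$
\kappa(\omega)<\kappa_*,\qquad\frac1{\alpha p}+\frac d{2q}<1 .
$$

*Let $y_0\in L^\infty(\Omega)$ and $0<\varepsilon\le\min\{1,t_0\}$. Then there are $u\in L^p(I,U)$ and a bounded mild solution of (1.1) such that*

$$
y(\nu)=0,\qquad\|y(t)\|_\infty\le\varepsilon\quad(\varepsilon\le t\le\nu).
$$

*Proof.* Fix $\kappa(\omega)<\kappa<\kappa_*$. Let $\theta<1$ be as in Proposition 4.2, and put $Y=X_{\theta,p}$. Write $Gf(t)=\int_0^tP(t-s)f(s)\,ds$.

***Step-(i): Linear estimates.*** By (2.1), (2.2), (2.6) and (2.8), for $0<t\le\nu$,

$$
\|P(t)\|_{L^\infty\to L^\infty}\le\frac{t^{\alpha-1}}{\Gamma(\alpha)},\qquad\|P(t)\|_{X\to Y}\le Ct^{\alpha-1-\alpha\theta},\qquad\|P(t)\|_{X\to L^\infty}\le Ct^{\alpha-1-\frac{\alpha d}{2q}}. \tag{4.8}
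$$

The last bound lies in $L^{p'}(I)$. Hence $\sup_t\|Gv(t)\|_\infty\le C_1\|v\|_{L^p(I,X)}$. By Proposition 4.2, each $w\in Y$ equals $\mathcal Wv$ for some $v$ with $\|v\|\le C_2\|w\|_Y$.

Let $\beta_r(\tau)$ be the norm of $T(\tau)(1-\Pi_r)$ on $L^\infty$. By Lemma 4.1, $\beta_r(\tau)\le C(r/\sqrt\tau)^\eta$ for $\tau\ge r^2$. For $\tau\le r^2$ the same lemma gives

$$
\beta_r(\tau)\le C\min\{r^{-\kappa},(r/\sqrt\tau)^d\}\le Cr^{-\kappa/q'}(r/\sqrt\tau)^{d/q}.
$$

Since $d<2q$ and $\kappa<2q'$, for each fixed $c>0$ we obtain

$$
\int_0^\infty e^{-c\tau}\beta_r(\tau)\,d\tau\le C\big(r^\eta+r^{2-\kappa/q'}\big)\longrightarrow0\qquad(r\to0).
$$

In (2.1), we have

$$
\int_0^\nu t^{-1}\zeta(t^{-\alpha}\tau)\,dt=\int_{\tau\nu^{-\alpha}}^\infty\xi_\alpha\le Ce^{-c\tau}.
$$

For $t\in[\tau_0,\nu]$ with $\tau_0>0$, both weights in (2.1) are bounded by $C_{\tau_0}e^{-c\tau}$. Therefore, for each fixed $\tau_0\in(0,\nu)$,

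$$
\int_0^\nu\|P(t)(1-\Pi_r)\|_{L^\infty\to L^\infty}dt+\sup_{\tau_0\le t\le\nu}\|P(t)(1-\Pi_r)\|_{L^\infty\to D(\mathbb A)}\longrightarrow0\qquad(r\to0). \tag{4.9}
$$

***Step-(ii): Uniform bounds for the state.*** Let $M_1$ bound the $L^\infty$ norms of the elements of $y_0+g(\mathcal Y)$. Let $M_2$ bound $|f_\pm(t,x,y)|$ for $|y|\le M_1+1$. Put $\varrho=\varepsilon/(2C_1)$ and

$$
\mathcal K=\{(w,f,v)\in X\times L^p(I,X)\times L^p(I,U):\ \|w\|_\infty\le M_1,\ \|f\|_\infty\le M_2,\ \|v\|\le\varrho\}.
$$

This set is convex, and it is compact and metrizable in the weak topology.

Let $\ell(t)=t^{-\alpha}/\Gamma(1-\alpha)$. Then $\mathcal S_\alpha(t)w=G(\ell w)(t)$ for $t>0$, since both sides have Laplace transform $\lambda^{\alpha-1}(\lambda^\alpha-\mathbb A)^{-1}w$.

Take $0<\tau_0<\varepsilon/2$. For $(w,f,v)\in\mathcal K$, split $\ell w+f=f_1+f_2+f_3$ according to the time intervals $(0,\tau_0)$, $(\tau_0,\nu-\tau_0)$ and $(\nu-\tau_0,\nu)$. Define

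$$
u=v-\Pi_rf_2,\qquad y=\mathcal S_\alpha(\cdot)w+G(f+\mathbb Bu). \tag{4.10}
$$

For $t>0$ this reads

$$
y=Gf_1+G(1-\Pi_r)f_2+Gf_3+Gv .
$$

We use (4.8) and the identity $\int_0^t(t-s)^{\alpha-1}\ell(s)\,ds=\Gamma(\alpha)$. With constants independent of $\tau_0$, $r$ and the point of $\mathcal K$,

$$
\|Gf_1(t)\|_\infty\le M_1+C\tau_0^\alpha,\qquad\|Gf_3(t)\|_\infty\le C\tau_0^\alpha\qquad(t\in I),
$$

$$
\sup_{\varepsilon\le t\le\nu}\|Gf_1(t)\|_\infty+\|Gf_1(\nu)\|_Y\le C\tau_0^{1-\alpha},\qquad\|Gf_3(\nu)\|_Y\le C\tau_0^{\alpha(1-\theta)} .
$$

Also $\|Gv(t)\|_\infty\le\varepsilon/2$ and $\|f_2\|_\infty\le\ell(\tau_0)M_1+M_2$. For fixed $\tau_0$, (4.9) shows that $G(1-\Pi_r)f_2$ tends to zero in $L^\infty(I\times\Omega)$ as $r\to0$, and that its value at $\nu$ tends to zero in $Y$. Both limits are uniform on $\mathcal K$.

Put $Z(w,f)=y(\nu)-\mathcal Wv$, which does not depend on $v$. Choosing first $\tau_0$ and then $r$ small enough, we obtain on all of $\mathcal K$

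$$
\sup_{t\in I}\|y(t)\|_\infty\le M_1+1,\qquad\sup_{\varepsilon\le t\le\nu}\|y(t)\|_\infty\le\varepsilon,\qquad\|Z(w,f)\|_Y\le\varrho/C_2 . \tag{4.11}
$$

***Step-(iii): The fixed point.*** With $y$ given by (4.10), define

$$
\Sigma(w,f,v)=\big(y_0+g(y)\big)\times S_F(y)\times\{\tilde v:\ \|\tilde v\|\le\varrho,\ \mathcal W\tilde v=-Z(w,f)\}.
$$

The function $f_-(t,x,y(t,x))$ belongs to $S_F(y)$. By (4.11), the values of $\Sigma$ are thus nonempty convex subsets of $\mathcal K$.

We check that the graph of $\Sigma$ is weakly closed. Let $(w_j,f_j,v_j)\rightharpoonup(w,f,v)$ in $\mathcal K$, and let $(\tilde w_j,\tilde f_j,\tilde v_j)\in\Sigma(w_j,f_j,v_j)$ converge weakly to $(\tilde w,\tilde f,\tilde v)$. The control in (4.10) is a bounded linear function of $(w,f,v)$. By Lemma 6.2, the corresponding states satisfy $y_j\to y$ in $C([t_1,\nu],X)$ for every $t_1\in(0,\nu)$. Hence $\tilde w\in y_0+g(y)$ by (g).

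Along a subsequence, $y_j\to y$ almost everywhere. For each measurable $E\subset I\times\Omega$, Fatou's lemma and (F) give

$$
\int_E\tilde f=\lim_j\int_E\tilde f_j\le\limsup_j\int_Ef_+(t,x,y_j)\le\int_Ef_+(t,x,y).
$$

The lower bound by $f_-$ is proved in the same way, so $\tilde f\in S_F(y)$. The third condition passes to the limit because $\mathcal W$ and $Z$ are bounded linear maps into $X$.

By the Kakutani–Fan–Glicksberg theorem [10], $\Sigma$ has a fixed point. At this point, (4.10) is a mild solution of (1.1), and $y(\nu)=Z(w,f)+\mathcal Wv=0$. The remaining assertions are contained in (4.11). ∎

## 5. Application

Let $\Omega=(0,1)^d$ or $\Omega=\mathbb R^d$. For $\kappa>0$ and $0<\epsilon<1/12$, consider the open set

$$
\omega_\kappa=\Omega\cap\bigcup_{j\ge0}\ \bigcup_{k\in\mathbb Z^d}B\big(2^{-j}k,\ \epsilon\,2^{-j(1+\kappa/d)}\big).
$$

**Proposition 5.1.** *The measure of $\omega_\kappa$ in each unit cube is at most $C_\kappa\epsilon^d$. This set satisfies $(D_\kappa)$, and $\kappa(\omega_\kappa)=\kappa$. For $q=2\le p$ and any fixed matrix $a$ as in (E), system (1.2) is partially null controllable from $\omega_\kappa$ if and only if*

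$$
\alpha p\kappa\le4 .
$$

*Proof.* The balls of generation $j$ occupy measure at most $C\epsilon^d2^{-j\kappa}$ in a unit cube. Summing over $j$ gives the first assertion.

Every small ball $B(x,r)\subset\Omega$ contains a ball of a generation $j$ with $2^{-j}$ comparable to $r$. This gives $(D_\kappa)$.

The point $x^*=(1/3,\dots,1/3)$ is at distance at least $2^{-j}/3$ from $2^{-j}\mathbb Z^d$. So generation $j$ meets $B(x^*,r)$ only if $2^{-j}<4r$. Therefore

$$
|\omega_\kappa\cap B(x^*,r)|\le C\sum_{2^{-j}<4r}(2^jr)^d\,2^{-j(d+\kappa)}\le Cr^{d+\kappa},
$$

and $\kappa(\omega_\kappa)=\kappa$. The last assertion follows from Theorem 4.4(b) and (c). ∎

For example, let $p=q=2$, $\kappa=3$ and $\mathbb A=\Delta$. The system is partially null controllable for $1/2<\alpha\le2/3$, and it is not for $2/3<\alpha<1$. The classical heat equation is null controllable from the same set.

For a nonlinear example, let $\Omega=(0,1)$, $p=q=2$, $\alpha>2/3$ and $0<\kappa\le2$. Theorem 4.7 applies to

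$$
{}^CD_t^\alpha y=y_{xx}+e^y+\mathbf 1_{\omega_\kappa}u,\qquad y(t,0)=y(t,1)=0,\qquad y(0,x)=y_0(x)+y(\nu/2,x)^3 .
$$

For every bounded $y_0$ and every $\nu>0$, it gives a control and a bounded mild solution with $y(\nu)=0$.

**Remark 5.2.** Theorem 3.2 also covers semigroups with no smoothing effect. Let $\mathbb A=-iL$ on complex $L^2(\Omega)$, with $L$ as in (E). The spectral theorem gives

$$
\|(1+isL)^{-m}w\|\le2^{m/2}\|(1+sL)^{-m}w\| .
$$

By Proposition 4.2, $(D_\kappa)$ therefore implies (S$_{\kappa/4}$) for this generator as well. Hence the time-fractional Schrödinger equation ${}^CD_t^\alpha y=-iLy+\mathbf 1_\omega u$ is partially null controllable whenever $\kappa(\omega)<4/(\alpha p)$.

## 6. Appendix

**Lemma 6.1.** *Assume (E), and let $\psi(\lambda)=e^{-\lambda-1/\lambda}$. Let $b$ be holomorphic for $\operatorname{Re}\lambda>0$, with*

$$
|b(\lambda)|\le N\big(|r^2\lambda|+|r^2\lambda|^{-1}\big)^n .
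$$

*If $|f|\le1$ and $f$ vanishes outside $B(x_0,r)$, then*

$$
|b(L)\psi(r^2L)f(x)|\le C_nN\,e^{-c_0(|x-x_0|/r)^{2/3}}
$$

*almost everywhere. The constant $c_0\in(0,1]$ depends only on the constants in (2.8).*

*Proof.* Put $\tilde b(\lambda)=b(r^{-2}\lambda)e^{-\lambda/2-1/\lambda}$. On the sector $|\arg\lambda|\le\pi/4$,

$$
|\tilde b(\lambda)|\le C_nNe^{-c(|\lambda|+1/|\lambda|)} .
$$

For $\mu>0$, Cauchy's formula on the boundary of this sector gives

$$
\tilde b(\mu)=\frac1{2\pi i}\int\frac{\tilde b(\lambda)}{\lambda-\mu}\,d\lambda .
$$

For $\arg\lambda=\pm\pi/4$ we have

$$
\frac1{\mu-\lambda}=\int_{\arg\tau=\pm3\pi/8}e^{\tau\lambda}e^{-\tau\mu}\,d\tau,\qquad|e^{\tau\lambda}|=e^{-|\tau||\lambda|\sin(\pi/8)} .
$$

Zero is not an eigenvalue of $L$. By the spectral theorem, $b(L)\psi(r^2L)=\tilde b(r^2L)e^{-r^2L/2}$ is thus an absolutely convergent superposition of the operators $e^{-r^2(\tau+1/2)L}$. Here

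$$
|\arg(\tau+1/2)|\le3\pi/8,\qquad 1/2\le|\tau+1/2|\le1+|\tau| .
$$

Put $D=|x-z|/r$. By (2.8), the kernel of $b(L)\psi(r^2L)$ is bounded by

$$
C_nNr^{-d}\int_0^\infty\!\!\int_0^\infty\exp\Big(-c\Big[\frac1s+s(1+t)+\frac{D^2}{1+t}\Big]\Big)\,dt\,ds .
$$

The three terms in the bracket have product $D^2$, so their sum is at least $3D^{2/3}$. We use half of the exponent for this bound and the other half for convergence of the integral. The kernel is therefore at most $C_nNr^{-d}e^{-c_0D^{2/3}}$.

For $z\in B(x_0,r)$ we have $D^{2/3}\ge(|x-x_0|/r)^{2/3}-1$. Integration against $f$ completes the proof. ∎

**Lemma 6.2.** *Assume (E) with $\Omega$ bounded, and let $0<t_1<\nu$. Then the operators $G:L^p(I,X)\to C(I,X)$ and $\mathcal S_\alpha(\cdot):X\to C([t_1,\nu],X)$ are compact.*

*Proof.* For $t>0$, the operator $T(t)$ is compact on $X$, since its kernel is continuous on $\overline\Omega\times\overline\Omega$. By (2.1) and the analogous formula for $\mathcal S_\alpha$, the operators $P(t)$ and $\mathcal S_\alpha(t)$ are compact and norm continuous in $t>0$. The Arzelà–Ascoli theorem gives the assertion for $\mathcal S_\alpha$.

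By (2.2), $P$ is a limit in $L^{p'}(I,\mathcal L(X))$ of finite sums of functions $\mathbf 1_J(t)R$, where $J$ is an interval and $R$ is compact. Convolution with such a function is compact from $L^p(I,X)$ to $C(I,X)$, again by Arzelà–Ascoli. By Hölder's inequality, $G$ is a norm limit of compact operators, so it is compact. ∎
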